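\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\dsab}{\tup{\mathsf{sb}}}
\newcommand{\dbr}{\tup{\mathsf{br}}}
\newcommand{\dsw}{\tup{\mathsf{sw}}}
\newcommand{\dgsab}{\tup{\mathsf{gsb}}}
\newcommand{\dgbr}{\tup{\mathsf{gbr}}}
\newcommand{\dgsw}{\tup{\mathsf{gsw}}}
\newcommand{\down}{{\downarrow}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ML}{\mathcal{ML}}
\newcommand{\HL}{\mathcal{HL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RC}{\mathsf{RC}}
\newcommand{\PROP}{\mathsf{PROP}}
\newcommand{\NOM}{\mathsf{NOM}}

\title{A Short Proof that Relation-Changing Logics\\ Are Proper Fragments of Hybrid Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

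\begin{document}
\maketitle

\begin{abstract}
Relation-changing modal logics have operators that delete, add or swap an edge of a model, either at the current state or anywhere. Areces, Fervari, Hoffmann and Martel proved that the six resulting logics are proper fragments of the hybrid logic $\HL(\E,\down)$, and that local sabotage and local swap are proper fragments of $\HL({:},\down)$. We give a short, self-contained proof of this theorem. The inclusions come from a single rule for rewriting diamonds. Strictness comes from a single pair of models, $(\mathbb Z,<)$ and $(\mathbb Z,\le)$. Both arguments also apply to formulas that mix the operators.
\end{abstract}

\section{Introduction}

Modal languages describe a graph from the point of view of one of its nodes. In many applications the graph changes while it is being explored, and it is then convenient to have modalities that carry out the changes. The operators of dynamic epistemic logic~\cite{DEL} are a familiar case. Another is van Benthem's sabotage operator~\cite{vB}, which comes from a game where one player tries to cross a graph while the other removes its edges.

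Areces, Fervari and Hoffmann~\cite{AFH12,AFH15} studied three changes of this kind: \emph{sabotage} removes an edge, \emph{bridge} creates one, and \emph{swap} reverses one. Each has a local and a global version. Together with Martel~\cite{AFHM16} (see also the journal version~\cite{AFHM18}), they placed the six logics inside hybrid logic. They gave computable, truth-preserving translations into $\HL(\E,\down)$, which need only $\HL({:},\down)$ for local sabotage and local swap (Theorems~1--3 of~\cite{AFHM16}). They also showed that all these inclusions are strict (Theorem~4 there).

Their proof uses one translation for each kind of change. Each translation carries a set of pairs of nominals that records the edges modified so far. For swap, this set must be kept free of loops and of symmetric pairs, so the translation distinguishes loops, edges swapped for the first time, and edges swapped again. Strictness rests on the bisimulations of the individual logics and on two pairs of bisimilar models taken from~\cite{AFH15}. A record of past updates also appears in Li's translation of definable link deletion~\cite{Li}. One can alternatively reach $\HL(\E,\down)$ through the first-order translations of~\cite{AFH15}, but this alone gives neither the inclusions in $\HL({:},\down)$ nor strictness.

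In this article we prove the theorem with a different translation, which keeps no record. We translate the innermost operator first. Its argument is then already a hybrid formula, and we only have to express that a hybrid formula holds after \emph{one} update. This is done by rewriting its diamonds, with the same rule for all six operators and with no special cases for swap. For strictness we need no bisimulations. If every state has infinitely many successors and infinitely many non-successors, and the valuation is empty, then all the modalities can be erased from a formula without changing its truth value.

The ingredients of the translation have earlier sources. Pushing an update through a formula is the method of reduction axioms~\cite{DEL}, which was applied to edge deletion and addition in~\cite{ABFH}. The deletion part of our rule~\eqref{rule} is, up to notation, the recursion axiom for deleting a named link in the axiomatization of hybrid sabotage logic by van Benthem, Li, Shi and Yin~\cite{BLSY}. Du and Chen~\cite{DC} axiomatize hybrid logics that also add and reverse links. The binder prefixes that name an edge come from~\cite{AFHM16}, as does the disjunct that follows a named edge. Our contribution is to show that these ingredients, applied to one update at a time, make the bookkeeping unnecessary, and to give the uniform proof of strictness.

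Sections~\ref{sec:rc} and~\ref{sec:hl} define the logics. Section~\ref{sec:tr} proves the inclusions. Sections~\ref{sec:size} and~\ref{sec:dec} discuss the size of the translation and its consequences for decidability, and are not needed for the main theorem. Section~\ref{sec:exp} proves strictness, and Section~\ref{sec:final} concludes.

\section{Relation-Changing Modal Logics}\label{sec:rc}

\begin{definition}[Syntax]
Fix a countably infinite set $\PROP$ of propositional symbols, and let
$\RC=\{\dsab,\dbr,\dsw,\dgsab,\dgbr,\dgsw\}$. For $O\subseteq\RC$, the formulas of $\ML(O)$ are
\[
\varphi ::= \bot \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Diamond\varphi \mid \blacklozenge\varphi
\qquad (p\in\PROP,\ \blacklozenge\in O).
\]
The other Boolean connectives and the dual modalities are the usual abbreviations.
\end{definition}

We write $uv$ for the pair $(u,v)$. All the updates we need remove one pair from the relation and insert at most one, so a single notation is enough.

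\begin{definition}[Models and updates]
A \emph{model} $\M=\tup{W,R,V}$ consists of a non-empty set $W$ of states, a relation $R\subseteq W\times W$, and a valuation $V:\PROP\to\mathcal P(W)$. For $u,v\in W$ and $Y\subseteq W\times W$, put
\[
\M[uv/Y]=\tup{W,\ (R\setminus\{uv\})\cup Y,\ V}.
\]
\end{definition}

\begin{definition}[Semantics]\label{def:sem}
The clauses for $\bot$, $p$, $\neg$, $\wedge$ and $\Diamond$ are standard. Each operator in $\RC$ has a notion of \emph{admissible} pair and a replacement set $Y$:
\begin{center}
\begin{tabular}{lcccc}
 & local & global & $uv$ is admissible if & $Y$\\ \hline
sabotage & $\dsab$ & $\dgsab$ & $uv\in R$ & $\emptyset$\\
bridge & $\dbr$ & $\dgbr$ & $uv\notin R$ & $\{uv\}$\\
swap & $\dsw$ & $\dgsw$ & $uv\in R$ & $\{vu\}$
\end{tabular}
\end{center}
For a local operator, $\M,w\models\blacklozenge\varphi$ iff $\M[uv/Y],v\models\varphi$ for some admissible $uv$ with $u=w$. For a global operator, $\M,w\models\blacklozenge\varphi$ iff $\M[uv/Y],w\models\varphi$ for some admissible $uv$.
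\end{definition}

This is the semantics of~\cite{AFHM16}. In particular, swapping a loop changes nothing, and swapping $uv$ when $u\ne v$ and $vu\in R$ just deletes $uv$.

\section{Hybrid Logics}\label{sec:hl}

Let $\NOM$ be a countably infinite set of \emph{nominals}, disjoint from $\PROP$. The formulas of $\HL(\E,\down)$ are
\[
\alpha ::= \bot \mid p \mid n \mid \neg\alpha \mid \alpha\wedge\alpha \mid \Diamond\alpha \mid n{:}\alpha \mid \down n.\alpha \mid \E\alpha
\qquad (p\in\PROP,\ n\in\NOM),
\]
and $\HL({:},\down)$ is the fragment without $\E$. Since $n{:}\alpha$ is equivalent to $\E(n\wedge\alpha)$, including it in the larger language is only a convenience.

We keep the values of nominals in an \emph{assignment} $g:\NOM\to W$, so that both families of logics have the same models. Write $g^w_n$ for the assignment that sends $n$ to $w$ and otherwise agrees with $g$. The new clauses are
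\[
\begin{array}{lcl}
\M,g,w\models n &\text{iff}& w=g(n),\\
\M,g,w\models n{:}\alpha &\text{iff}& \M,g,g(n)\models\alpha,\\
\M,g,w\models \down n.\alpha &\text{iff}& \M,g^w_n,w\models\alpha,\\
\M,g,w\models \E\alpha &\text{iff}& \M,g,t\models\alpha\text{ for some }t\in W.
\end{array}
\]
A \emph{sentence} is a formula in which every occurrence of a nominal is bound by $\down$. Its truth does not depend on $g$.

\section{Translation to Hybrid Logics}\label{sec:tr}

Among the hybrid operators, only $\Diamond$ refers to the accessibility relation. To simulate an update, it is therefore enough to say what a diamond means afterwards. Suppose that $n$ and $m$ name the pair being removed, and that $X$ names its replacement.

\begin{definition}[Rewriting]\label{def:rew}
Let $n,m$ be distinct nominals and $X\subseteq\{nm,mn\}$. The map $\alpha\mapsto\alpha^X$ on hybrid formulas fixes atoms, commutes with all operators except $\Diamond$, and satisfies
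\begin{equation}\label{rule}
(\Diamond\beta)^X \;=\; (\neg n\wedge\Diamond\beta^X)\ \vee\ \Diamond(\neg m\wedge\beta^X)\ \vee\ \bigvee_{xy\in X}(x\wedge y{:}\beta^X).
\end{equation}
\end{definition}

The nominals $n,m$ will always be clear from the context. For an assignment $g$, let $g(X)=\{(g(x),g(y))\mid xy\in X\}$.

\begin{lemma}\label{lem}
Suppose that neither $\down n$ nor $\down m$ occurs in $\alpha$. If $g(n)=u$ and $g(m)=v$, then
\[
\M,g,w\models\alpha^X \quad\text{iff}\quad \M[uv/g(X)],g,w\models\alpha .
\]
\end{lemma}

\begin{proof}
Fix $\M$, $u$ and $v$. All assignments with $g(n)=u$ and $g(m)=v$ give the same model $\mathcal N=\M[uv/g(X)]$. We use induction on $\alpha$, for all such $g$ and all $w$. The cases other than $\Diamond$ are immediate, because their clauses do not mention the relation and no binder in $\alpha$ changes $g(n)$ or $g(m)$.

Let $\alpha=\Diamond\beta$. A state $t$ is a successor of $w$ in $\mathcal N$ exactly when
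\[
(w\ne u\text{ and }wt\in R)\quad\text{or}\quad(wt\in R\text{ and }t\neq v)\quad\text{or}\quad wt\in g(X).
\]
By the inductive hypothesis, the three parts of~\eqref{rule} say that $\beta$ holds in $\mathcal N$ at a successor of the first, second and third kind, respectively.
\end{proof}

A relation-changing operator is now translated by naming an admissible pair and rewriting the translation of its argument.

\begin{definition}[Translation]\label{def:tr}
The map $\varphi\mapsto\varphi'$ on $\ML(\RC)$ fixes $\bot$ and the propositional symbols, commutes with $\neg$, $\wedge$ and $\Diamond$, and satisfies
\[
\begin{array}{rcl@{\qquad}rcl}
(\dsab\varphi)' &=& \down n.\Diamond\down m.\,(\varphi')^{\emptyset}, &
(\dgsab\varphi)' &=& \down k.\E\down n.\Diamond\down m.\,k{:}(\varphi')^{\emptyset},\\[2pt]
(\dsw\varphi)' &=& \down n.\Diamond\down m.\,(\varphi')^{\{mn\}}, &
(\dgsw\varphi)' &=& \down k.\E\down n.\Diamond\down m.\,k{:}(\varphi')^{\{mn\}},
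\end{array}
\]
\[
\begin{array}{rcl}
(\dbr\varphi)' &=& \down n.\E\down m.\big(\neg n{:}\Diamond m\wedge(\varphi')^{\{nm\}}\big),\\[2pt]
(\dgbr\varphi)' &=& \down k.\E\down n.\E\down m.\big(\neg n{:}\Diamond m\wedge k{:}(\varphi')^{\{nm\}}\big),
\end{array}
\]
where $n,m,k$ are the first three nominals that do not occur in $\varphi'$.
\end{definition}

\begin{theorem}\label{thm:tr}
The map $\varphi\mapsto\varphi'$ is computable. It sends $\ML(\RC)$ to sentences of $\HL(\E,\down)$, and $\ML(\dsab,\dsw)$ to sentences of $\HL({:},\down)$. For all $\M$, $g$ and $w$,
\[
\M,w\models\varphi\quad\text{iff}\quad\M,g,w\models\varphi'.
\]
\end{theorem}

\begin{proof}
The syntactic claims hold because rewriting introduces no $\E$, and no nominals other than $n$ and $m$, which the translation binds.

We prove the equivalence by induction on the formula, for all $\M$, $g$ and $w$. Only the case $\blacklozenge\varphi$ with $\blacklozenge\in\RC$ needs an argument. Let $X$ be the superscript in its clause, and let $h$ be any assignment with $h(n)=u$ and $h(m)=v$. Then $h(X)$ is the set $Y$ of Definition~\ref{def:sem}. By Lemma~\ref{lem}, and by the inductive hypothesis for the updated model, every state $t$ satisfies
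\[
\M,h,t\models(\varphi')^X
\quad\text{iff}\quad \M[uv/Y],h,t\models\varphi'
\quad\text{iff}\quad \M[uv/Y],t\models\varphi .
\]
It remains to see which $u$, $v$ and $t$ the clause selects. At a state $u$, the prefix $\down n.\Diamond\down m$ chooses any $v$ with $uv\in R$, and $\down n.\E\down m.(\neg n{:}\Diamond m\wedge\cdots)$ chooses any $v$ with $uv\notin R$. Both bind $n$ to $u$ and $m$ to $v$, and continue at $v$. So in a local clause $uv$ ranges over the admissible pairs with $u=w$, and $t=v$. In a global clause, $\down k.\E$ makes $u$ arbitrary, and $k{:}$ returns to $t=w$. These are the conditions of Definition~\ref{def:sem}.
\end{proof}

\section{Example and Size of the Translation}\label{sec:size}

As an illustration, we have
\[
(\dsw\Diamond p)'=\down n.\Diamond\down m.\big((\neg n\wedge\Diamond p)\vee\Diamond(\neg m\wedge p)\vee(m\wedge n{:}p)\big).
\]
The last disjunct goes back along the reversed edge. To translate $\dsw\dsw\Diamond p$, we rewrite this sentence once more, including its leading diamond. The second swap can then use the edge created by the first, and this needs no separate treatment.

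Rule~\eqref{rule} copies $\beta^X$, so translations can be exponentially long. If size matters, take distinct nominals $c,d$ that differ from $n,m$ and do not occur in the formula being rewritten. The right-hand side of~\eqref{rule} is equivalent to
\[
\down c.\E\down d.\Big(\beta^X\wedge\Big(\big(c{:}\Diamond d\wedge\neg(c{:}n\wedge m)\big)\vee\bigvee_{xy\in X}(c{:}x\wedge y)\Big)\Big),
\]
where the second conjunct says that the pair named $cd$ is in the updated relation. For $X=\emptyset$ it is also equivalent to $\down c.\Diamond(\neg(c{:}n\wedge m)\wedge\beta^X)$. Lemma~\ref{lem} and the equivalence in Theorem~\ref{thm:tr} thus remain true with these rules.

Each of the two rules keeps the number of diamonds and adds a bounded number of symbols per diamond. The translation then has one diamond for each modality of $\varphi$, and each is rewritten at most $|\varphi|$ times. We obtain translations with $O(|\varphi|^2)$ symbols from $\ML(\RC)$ to $\HL(\E,\down)$, and from $\ML(\dsab)$ to $\HL({:},\down)$. For comparison, the swap translation of~\cite{AFHM16} makes at least $2^j$ copies of $p$ on the input $\dsw\Diamond^jp$, though it avoids $\E$ there.

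\section{Decidable Fragments}\label{sec:dec}

The translation is computable and does not alter the model, so it transfers decidability as in~\cite{AFHM16}.

\begin{corollary}
If satisfiability for $\HL(\E,\down)$ is decidable over a class of frames, then so is satisfiability for $\ML(\RC)$. The same holds for $\HL({:},\down)$ and $\ML(\dsab,\dsw)$.
\end{corollary}

The syntactic fragments of~\cite[Corollary~3]{AFHM16} were obtained there by modifying the translations. Definition~\ref{def:tr}, with rule~\eqref{rule}, gives them directly. Say that a formula in negation normal form \emph{contains} a word of operators if that word is a subsequence of some branch of its syntax tree. Ten Cate and Franceschet~\cite{tCF} proved that satisfiability is decidable for the $\HL({:},\down)$ formulas in negation normal form that do not contain $\Box\down\Box$. Below, each $\blacklozenge$ stands for $\dsab$ or $\dsw$, and each $\blacksquare$ for the dual of either.

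\begin{corollary}
Satisfiability over all models is decidable for the formulas of $\ML(\dsab,\dsw)$ in negation normal form that contain none of $\blacksquare\blacksquare$, $\blacksquare\Box$, $\Box\blacksquare$, $\Box\blacklozenge\Box$.
\end{corollary}

\begin{proof}
Rule~\eqref{rule} adds no binder. Its diamonds and its copies of $\beta^X$ occur positively, and none of the displayed diamonds is inside another. Hence rewriting creates no new word over $\{\Box,\down\}$ in the negation normal form of a formula or of its negation. By induction, every such word in the negation normal form of $\varphi'$ is a subsequence of a word obtained from the modalities on a branch of $\varphi$ by erasing $\Diamond$, keeping $\Box$, and replacing $\blacklozenge$ by $\down\down$ and $\blacksquare$ by $\down\Box\down$. To produce $\Box\down\Box$, that branch needs two universal modalities such that one of them, or a modality between them, is relation-changing. The hypothesis excludes this.
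\end{proof}

\section{Comparing Expressive Power}\label{sec:exp}

\begin{definition}
We write $\mathcal L\le\mathcal L'$ if every sentence of $\mathcal L$ is true in the same pointed models as some sentence of $\mathcal L'$. Every formula of $\ML(\RC)$ counts as a sentence. We write $\mathcal L<\mathcal L'$ if $\mathcal L\le\mathcal L'$ and $\mathcal L'\not\le\mathcal L$.
\end{definition}

Taking $O$ to be a singleton in the next theorem gives Theorem~4 of~\cite{AFHM16}.

\begin{theorem}\label{thm:main}
For every $O\subseteq\RC$ we have $\ML(O)<\HL(\E,\down)$. If $O\subseteq\{\dsab,\dsw\}$, then $\ML(O)<\HL({:},\down)$.
\end{theorem}

\begin{proof}
The inclusions are given by Theorem~\ref{thm:tr}. We show that no formula of $\ML(\RC)$ is equivalent to the sentence $\down n.\Diamond n$, which belongs to both hybrid languages.

Call a model \emph{rich} if all propositional symbols are false everywhere and every state has infinitely many successors and infinitely many non-successors. At any state of a rich model, $\Diamond$ and each of the six operators have at least one possible move. Every move leads to a state of a rich model, since it changes at most two pairs.

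It follows by induction that each $\varphi\in\ML(\RC)$ has one and the same truth value at all states of all rich models. Indeed, $\bot$ and $p$ are always false, the Boolean cases are clear, and by the previous paragraph $\Diamond\psi$ and $\blacklozenge\psi$ have the value of $\psi$.

With the empty valuation, $(\mathbb Z,<)$ and $(\mathbb Z,\le)$ are both rich. But $\down n.\Diamond n$ is false everywhere in the first and true everywhere in the second.
\end{proof}

The separating models in~\cite{AFHM16} are finite, and the argument above also works over finite models. Call a model \emph{$d$-rich} if its valuation is empty and every state has at least $d$ successors and at least $d$ non-successors. An update changes at most one pair leaving any given state, so it turns a $d$-rich model into a $(d-1)$-rich one. By the same induction, a formula with at most $d$ nested modalities has a constant truth value on $d$-rich models. For $d\geq1$, the relations ``same parity'' and ``opposite parity'' on $\{1,\dots,2d\}$ give two such models, and $\down n.\Diamond n$ separates them.

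\section{Final Remarks}\label{sec:final}

The two halves of the proof each use one property of the updates. For the inclusions, the diamond of an updated model is definable in the original model once two states have been named. For strictness, an update changes only finitely many pairs. Neither property depends on which updates came before, and this is why no record is needed and the operators can be mixed freely.

Our quadratic translation of local swap uses $\E$, while our translation into $\HL({:},\down)$ may be exponential. We have not determined whether local swap has a polynomial-size translation into $\HL({:},\down)$.

\end{document}
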